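# RESERVE – Polynomial Time Learning in Stochastic Games with Polylogarithmic Memory per State

Claude

*Autonomous unpublished manuscript*

## Abstract

RESERVE is a reinforcement learning algorithm that attains near-optimal average reward in an unknown zero-sum stochastic game, in polynomial time and against any adversary, while remembering almost nothing about the game. For games with $N$ states and $k$ actions we prove the following. (1) For fixed accuracy and mixing time, RESERVE uses $N\,\mathrm{polylog}(Nk)$ bits, whereas the model of R-MAX has $N^2k^2$ entries and V-learning stores $Nk$ numbers. (2) In repeated games it is $\epsilon$-Hannan consistent with $\tilde O(1/\epsilon^2)$ bits, and it observes only its own payoffs. The best previous bound against an adaptive adversary was $\tilde O(\sqrt k/\epsilon)$ bits, with full feedback. (3) For fixed mixing time its memory, $\tilde O(N/\epsilon^2)$, is optimal up to logarithmic factors, even among agents with unlimited time. (4) For fixed accuracy and mixing time, learning with $M$ bits takes $\tilde\Theta(N^2k^2/M)$ steps, throughout the range from about $N$ to about $Nk$ bits.

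**Keywords:** Reinforcement Learning, Stochastic Games, Hannan Consistency, Bounded Memory, Time–Memory Tradeoffs

## 1. Introduction

The R-MAX algorithm of Brafman and Tennenholtz (2002) showed that an agent who does not know a stochastic game can attain its value in polynomial time, against an adversary who does know it. R-MAX keeps a complete model, with an entry for every state, joint action and successor. Later algorithms learn faster (Wei et al., 2017), and V-learning dispenses with the model and with the adversary's actions (Bai et al., 2020; Tian et al., 2021). All of them keep statistics for every action of the agent. Yet the object being sought is far smaller. A $k\times k$ game has an $\epsilon$-optimal strategy supported on $O(\epsilon^{-2}\log k)$ actions (Althöfer, 1994; Lipton and Young, 1994). One can search for it in very little memory by enumeration, but this takes superpolynomial time. We ask whether efficient learning requires much more memory than is needed to write down the answer.

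The obstacle is the one that motivated R-MAX: the adversary can interfere with learning. An agent with little memory can follow only a few actions at a time. Once it plays them, the adversary knows which they are and can make them look bad. This attack is known to be powerful. In prediction with $k$ experts, polylogarithmic memory suffices against an oblivious adversary, but about $\sqrt k$ bits are necessary and sufficient against an adaptive one (Peng and Rubinstein, 2023).

We show that in a finite game the attack can be defeated. That lower bound uses exponentially many payoff vectors, and the adversary in a game has only the columns of a matrix. Our agent follows a few random candidate actions *without favoring them in play*, and evaluates them from uniform exploration alone. From time to time it brings a fresh random sample of the survivors into play. The adversary can punish this sample, but with few columns it must then punish nearly all the candidates from which the sample was drawn. These are eliminated, which keeps the memory small. On the other hand, an action that keeps outperforming the agent gives rise to many candidates that are never eliminated. So when few candidates survive, the agent has little regret.

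The resulting algorithm gives the guarantee of R-MAX with memory that is polylogarithmic in the number of actions. Brafman and Tennenholtz close by asking for a polynomial time Hannan-consistent algorithm. For repeated games, Auer et al. (2002) supply one that stores $k$ numbers. We supply one that stores $\mathrm{polylog}(k)$ bits at any fixed accuracy. Two lower bounds complete the picture. The first shows that the memory cannot be reduced further. The second shows that saving memory costs time, at the rate that our algorithm pays.

Several ingredients have earlier sources. Pools of sampled experts with eviction appear in Srinivas et al. (2022) and Peng and Zhang (2023). Peng and Rubinstein (2023) merge pools on a dyadic schedule and observe experts before playing them. They also ask whether structure in the payoffs permits less memory. Discarding randomness once it is exposed is the sketch-switching idea of Ben-Eliezer et al. (2020). Letting the number of surviving candidates reflect an action's regret was suggested by regret matching (Hart and Mas-Colell, 2000). Our passage to stochastic games combines the optimistic initial values of R-MAX, the local learners of V-learning, and the delayed updates of Strehl et al. (2006). The new elements are the survival rule and its analysis against an adaptive adversary, the treatment of adaptively changing continuation values, and the matching lower bounds.

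Section 2 defines the problem and Section 3 describes the algorithm. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Stochastic Games

**Definition 1** *A* stochastic game *(SG) has $N$ states, $k$ actions for the agent and $m$ actions for the adversary. If actions $a,b$ are chosen simultaneously in state $s$, the agent receives $R(s,a,b)\in[0,1]$ and the next state is drawn from $P(\cdot\mid s,a,b)$. A* repeated game *is an SG with one state.*

Fix a horizon $T$. For each state $s$, let $Y_s$ be a nonempty set of mixed actions of the adversary. Put $v^Y_{T+1}=0$ and, for $h=T,\dots,1$,

$$v^Y_h(s)=\max_{x}\ \inf_{\nu\in Y_s}\ \sum_{a,b}x(a)\nu(b)\Big[R(s,a,b)+\sum_{s'}P(s'\mid s,a,b)\,v^Y_{h+1}(s')\Big],$$

where $x$ ranges over the agent's mixed actions. Let $Opt^Y_T=\min_s v^Y_1(s)/T$.

When each $Y_s$ contains all mixed actions we write $Opt_T$. This is the value of the $T$-step game from the worst initial state. A policy with $\epsilon$-return mixing time $T$ guarantees its long-run value, less $\epsilon$, in $T$ steps from every state. Hence an agent that attains $Opt_T-\epsilon$ is within $2\epsilon$ of every such policy, which is the guarantee of R-MAX. Smaller sets $Y_s$ give a stronger benchmark, in the spirit of the empirical Nash value of Liu et al. (2026). Against a stationary adversary, singletons give the value of a best response.

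### 2.2 Assumptions, Complexity and Optimality

The adversary knows the game and the agent's program. Its mixed action may depend on the entire history of states, actions and rewards. It does not see the agent's memory or coins.

**Definition 2** *An* $M$-bit agent *has a memory state $z\in\{0,1\}^M$. At step $t$ it draws $a_t$ from a distribution determined by $(t,z,s_t)$. It then draws its next memory state from a distribution determined by $(t,z,s_t,a_t,b_t,r_t)$, where $b_t$ is the adversary's action and $r_t$ is the reward.*

Coins shared by the two draws add nothing, since they can be redrawn conditionally on $a_t$. Our lower bounds hold for all such agents. Our algorithm never looks at $b_t$, counts its clocks as memory, and performs polynomially many arithmetic operations per step. The symbol $\tilde O$ hides factors polylogarithmic in $N,k,m,T,1/\epsilon$ and $1/\delta$. We write $x_+=\max(x,0)$.

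## 3. The RESERVE Algorithm

### 3.1 A Single Run

A *run* is a sequence of rounds. In round $t$ the agent picks an action $a_t$ and receives a bit $y_t$.

**Input:** an accuracy $\alpha\le 1/20$ with $1/\alpha$ an integer, a memory parameter $\mu\in[1,k]$, and integers $\bar m,\lambda\ge1$.

**Initialize:** Put

$$p=\frac{\mu}{k},\qquad \eta=\frac{\alpha^2}{2k},\qquad B=\frac{4k\lambda}{\alpha^3},\qquad \Gamma=7\ln(2k)\ln(2\bar m)+\lambda .$$

Let $L$ be the least positive integer for which $H=\lceil L\Gamma/\alpha^2\rceil$ and $D=2^L$ satisfy $D\ge 4LH/(p\alpha)$. Put $W=2\mu+4H$. A complete run consists of *days* $0,\dots,D-1$, of $B$ rounds each. We have $L=O(\log(k\Gamma/\alpha))$, and the length of a complete run is

$$n_0=DB=O\big(k^2\lambda L^2\Gamma/(\mu\alpha^6)\big).\tag{1}$$

Some rounds will be *exploring*. Let $\hat g_t(a)=(k/\alpha)y_t$ if round $t$ is exploring and $a_t=a$, and let $\hat g_t(a)=0$ otherwise.

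At the start of day $\tau$, a *candidate* $(a,\tau)$ is born for every action $a$. It receives *tickets* numbered $0,\dots,L-1$, each of which wins independently with probability $p$. Its *age* is the number of days completed since its birth. Its *score* is $B^{-1}\sum_t(\hat g_t(a)-y_t)$, summed over the rounds since its birth. For a vector $g$ and a candidate $c=(a,\tau)$ we write $g(c)=g(a)$.

Candidates are grouped in *cohorts* $C(\ell,j)$, where $\ell$ is called the *level*. The cohort $C(0,j)$ consists of the candidates born on day $j$. For $\ell\ge1$, the cohort $C(\ell,j)$ is formed at the start of day $(j+2)2^\ell-2$ from its *children* $C(\ell-1,2j)$ and $C(\ell-1,2j+1)$, which are then dissolved. The days during which a cohort exists are its *term*.

**Repeat** for each day:

- **Review:** Form the cohorts of positive level that are due. A member of a child is admitted if its score is at least $12\alpha$ times its age. Otherwise it is eliminated for good. Then form the day's cohort of level 0.
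- **Activate:** In each new cohort of level $\ell$, the members whose ticket $\ell$ wins are *active* for the term. If a new cohort of positive level has more than $H$ active members, *abort* the run.
- **Act:** In each of the $B$ rounds, with probability $\alpha$ explore by playing a uniformly random action. Otherwise choose an active candidate $c$ with probability proportional to $\exp(\eta S_c)$ and play its action. Here $S_c$ is the sum of $\hat g_t(c)-y_t-2\alpha$ over the elapsed rounds of $c$'s current term. If no candidate is active, play action 1.

Terms of level $\ell$ last $2^{\ell+1}$ days for even $j$ and $2^\ell$ days for odd $j$. Terms of the same level and parity are disjoint, so at most two cohorts of each level exist at once. Only levels $0,\dots,L-1$ occur, and at most $2D$ cohorts are formed. A member of a cohort of level $\ell$ has age at least $2^\ell-1$.

The agent stores a living candidate only if it holds a winning ticket numbered at least its current level. No other candidate can affect play. If more than $4L^2W$ candidates would have to be stored, the agent gives up and plays arbitrarily. A stored candidate consists of an action, a birthday, $L$ bits and two counters. A run therefore needs

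$$O\big(L^2W\log(kn_0/\alpha)\big)\ \text{ bits}.\tag{2}$$

### 3.2 The Algorithm for Stochastic Games

**Input:** $N,k,m,T,\epsilon,\delta$ and $\mu$.

**Initialize:** Put $\alpha=1/\lceil56T/\epsilon\rceil$ and $\Delta=14\alpha T$, so that $\Delta\le\epsilon/4$. Put $U=NT\lceil T/\Delta\rceil$ and $\bar m=m(U+1)$. The parameter $\lambda$ is fixed in Section 4. Play is divided into *phases* of $T$ steps. For each *cell* $(s,h)$, with $1\le h\le T$, set $V_h(s)=T-h+1$. Set $V_{T+1}=0$. Each cell conducts its own sequence of runs.

**Repeat** at step $h$ of a phase, in state $s$:

- **Act:** Play the next round of the current run of $(s,h)$. If that run aborts, discard it and play the first round of a new one.
- **Observe:** Round the reward $r$ to a random bit $\tilde r$ with mean $r$. On seeing the next state $s'$, give the run a random bit $y$ with mean $(\tilde r+V_{h+1}(s'))/T$.
- **Update:** If the run is now complete, let $\bar y$ be the average of its bits. If $V_h(s)\ge T\bar y+2\Delta$, lower $V_h(s)$ by $\Delta$. In either case discard the run.

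The values stay nonnegative, so they are lowered at most $U$ times in all.

## 4. Optimality and Convergence

Our main result is the following.

**Theorem 3** *Let $0<\epsilon,\delta<1$ and $1\le\mu\le k$.* RESERVE *uses $\tilde O\big(NT(\mu+T^2/\epsilon^2)\big)$ bits, and there is a number*

$$n=\tilde O\big(Nk^2T^9/(\mu\epsilon^8)\big)$$

*with the following property. In every SG and against every adversary, with probability at least $1-\delta$, the average reward over the first $n$ steps is at least $Opt_T-\epsilon$. If the adversary's mixed action in each state $s$ always lies in $Y_s$, then $Opt_T$ may be replaced by $Opt^Y_T$.*

The proof separates two properties of a run. A run that does not abort has small regret, whatever payoff vectors it faces (Lemma 8). A run aborts only if one of its samples misrepresents its cohort (Lemma 9), and this is unlikely when the payoff vectors are mixtures of a few fixed ones (Lemma 7). The separation matters in an SG, where the payoff vectors involve the table $V$, which the adversary can influence. This influence may cause some aborts, but it cannot destroy optimism.

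We analyze an ideal agent that stores all candidates and never gives up. The real agent plays identically until it gives up. Call ticket $\ell$ of a candidate *examined* once the candidate enters a cohort of level $\ell$. The *record* consists of everything that has happened, including the adversary's coins, except the unexamined tickets. Neither the ideal agent's actions nor the adversary's depend on those tickets. Thus:

($*$) *Given the record, the unexamined tickets win independently with probability $p$. The membership of a cohort is determined by the record before its tickets are examined.*

Before round $t$ of a run, the record determines a vector $g_t\in[0,1]^k$ such that $y_t$ has mean $g_t(a_t)$, given the record and the agent's choices in that round. Other steps of the game may take place between two rounds of a run.

**Definition 4** *A run is* typical *if the following hold.*

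1. *For each completed day and each action $a$, $\big|\sum_t(\hat g_t(a)-g_t(a))\big|\le\alpha B$, where $t$ ranges over that day.*
2. *At all times, $S_c\le\alpha B$ for each active candidate $c$.*
3. *For each cohort $C$ with active set $Q$: if $p|C|\le H/2$ then $|Q|\le H$, and if $p|C|\ge2H$ then $|Q|>H$.*
4. *In each cohort $C$ of level $\ell$ with $p|C|\le W$, at most $2LW$ members hold a winning ticket numbered $\ell$ or higher.*

**Lemma 5** *Given the record at its start, a run is typical with probability at least $1-7kDLe^{-\lambda}$. In a typical run the real agent does not give up.*

**Proof** Given the record, $\hat g_t(a)$ lies in $[0,k/\alpha]$, has mean $g_t(a)$, and has second moment at most $k/\alpha$. We use $e^x\le1+x+x^2$ for $|x|\le1$.

For item 1, this gives $E\exp(\pm\eta(\hat g_t(a)-g_t(a)))\le e^{\eta\alpha/2}$ in each round. Hence a deviation of $\alpha B$ in a given direction, on a given day, has probability at most $e^{-\eta\alpha B/2}=e^{-\lambda}$. There are $2kD$ such events.

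For item 2 we argue as for the specialists of Freund et al. (1997). Give a weight to each of the $kDL$ tickets. The weight is $\exp(\eta S_c)$ during the term for which the ticket makes its holder $c$ active. It is 1 before that term, or if there is no such term, and it is frozen afterwards. Consider a round with some active candidate, and let $\bar g$ be the weighted mean of $g_t(c)$ over the active candidates. Then $Ey_t\ge(1-\alpha)\bar g\ge\bar g-\alpha$. Also $E(\hat g_t(c)-y_t-2\alpha)^2\le 2k/\alpha$. So the total active weight is multiplied, in expectation, by at most

$$1+\eta(\alpha-2\alpha)+\eta^2\cdot 2k/\alpha=1 .$$

The total weight is therefore a nonnegative supermartingale that starts at $kDL$. It exceeds $e^\lambda$ at some time with probability at most $kDLe^{-\lambda}$. Otherwise $S_c\le\lambda/\eta\le\alpha B$ always.

Items 3 and 4 follow from ($*$) and the Chernoff bounds. For a given cohort they fail with probabilities at most $e^{-H/6}$ and $e^{-LW/3}$, and both are at most $e^{-\lambda}$. The total failure probability is at most $(2kD+kDL+4D)e^{-\lambda}\le7kDLe^{-\lambda}$.

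Finally, a cohort of level 0 or 1 has $p|C|\le2\mu$. The children of any other cohort did not cause an abort, so by item 3 it has $p|C|\le4H$. Item 4 thus applies to every cohort, and at most $2L$ cohorts exist at once. ■

Next we show that a small sample speaks for its cohort, even on a payoff vector chosen after the sample is seen. Write $\max_Q g$ for $\max_{c\in Q}g(c)$, taken to be 0 if $Q$ is empty.

**Definition 6** *Let $\mathcal G\subseteq[0,1]^k$. A cohort $C$ with active set $Q$ is* represented for $\mathcal G$ *if every $g$ in the convex hull of $\mathcal G$ satisfies*

$$\sum_{c\in C}\big(g(c)-\max\nolimits_Q g-\alpha\big)_+\le\frac{\Gamma}{p\alpha}.$$

The right-hand side does not depend on $|C|$. The next proof uses the sparsification argument familiar from margin bounds (Schapire et al., 1998).

**Lemma 7** *Fix $\mathcal G$ with $|\mathcal G|\le\bar m$. Given the record before its tickets are examined, a cohort is represented for $\mathcal G$ with probability at least $1-e^{-\lambda}$.*

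**Proof** For $q\ge1$ put $u_q=\lceil(q\ln(2\bar m)+\lambda)/p\rceil$. There are at most $\bar m^q$ averages $g'$ of $q$ members of $\mathcal G$, with repetition allowed. If $|C|\ge u_q$, fix for each such $g'$ a set of $u_q$ members of $C$ with the largest values of $g'$. By ($*$), $Q$ misses this set with probability at most $(2\bar m)^{-q}e^{-\lambda}$. Summing over $g'$ and $q$, we find that $Q$ meets all these sets with probability at least $1-e^{-\lambda}$. Assume that it does.

Let $g$ be in the convex hull, let $0<\beta\le1$, and put $q=\lceil5\ln(2k)/\beta^2\rceil\le7\ln(2k)/\beta^2$. Average $q$ independent members of $\mathcal G$, drawn from a distribution with mean $g$. By Hoeffding's inequality, each coordinate is off by more than $\beta/3$ with probability less than $1/k$. So some such average $g'$ has $\|g-g'\|_\infty\le\beta/3$.

Suppose that $u_q$ members of $C$ satisfy $g(c)\ge\max_Qg+\beta$. Then every member of the set fixed for $g'$ has $g'(c)\ge\max_Qg+2\beta/3$, and hence $g(c)>\max_Qg$. One of them lies in $Q$, a contradiction. The number of members with $g(c)\ge\max_Qg+\beta$ is therefore at most $u_q-1\le\Gamma/(p\beta^2)$. Integrating over $\beta\in[\alpha,1]$ proves the lemma. ■

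The next two lemmas are deterministic.

**Lemma 8** *In a typical run that is completed, $\sum_t(g_t(a)-y_t)\le14\alpha n_0$ for every action $a$.*

**Proof** Let $X(d)$ be the sum of $(\hat g_t(a)-y_t)/B$ over the first $d$ days, minus $12\alpha d$. Then $X(0)=0$, and $X(d+1)\le X(d)+1$ by item 1.

For each integer $i$ with $0\le i<X(D)$, let $\tau_i$ be the largest $d$ with $X(d)\le i$. These numbers are less than $D$. They are distinct, since $X(\tau_i+1)\le i+1$. For all $d>\tau_i$ we have $X(d)>X(\tau_i)$. This says that the candidate $(a,\tau_i)$ passes every review. Hence at least $X(D)$ candidates with action $a$ are alive on the last day.

At most two of them belong to cohorts of level 0. There was no abort, so by item 3 every other cohort has at most $2H/p$ members. Thus

$$X(D)\le2+2(L-1)\cdot2H/p\le4LH/p\le\alpha D .$$

It follows that $\sum_t(\hat g_t(a)-y_t)\le13\alpha n_0$, and item 1 completes the proof. ■

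**Lemma 9** *Suppose that a run is typical, that all its vectors $g_t$ lie in the convex hull of $\mathcal G$, and that all its cohorts are represented for $\mathcal G$. Then it does not abort.*

**Proof** Define the *credit* of a candidate as its score minus $6\alpha$ times its age. The credit is 0 at birth. On admission to level $\ell\ge1$ it is at least $6\alpha(2^\ell-1)\ge3\alpha2^\ell$.

Consider a cohort $C$ with active set $Q$ that has completed a term of $d$ days. Let $g,\hat g,y$ be the averages of $g_t,\hat g_t,y_t$ over the term. Item 2 gives $\hat g(c)\le y+3\alpha$ for $c\in Q$. Item 1 gives $\|g-\hat g\|_\infty\le\alpha$. Hence $y\ge\max_Qg-4\alpha$, which also holds if $Q$ is empty. During the term, the credit of any $c\in C$ changes by

$$d\,(\hat g(c)-y-6\alpha)\le d\,\big(g(c)-\max\nolimits_Qg-\alpha\big)_+ .$$

Since $g$ is in the convex hull of $\mathcal G$, the right-hand sides sum over $C$ to at most $d\,\Gamma/(p\alpha)$.

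Let $\Psi_\ell$ be the largest total credit of a cohort of level $\ell$ at its formation. Credits at formation are nonnegative, and so are the right-hand sides above. We may therefore bound the total credit of a cohort by summing over all members of its children, including the eliminated ones. Two children of level $\ell$ have terms of total length $3\cdot2^\ell$, so

$$\Psi_0=0,\qquad\Psi_{\ell+1}\le2\Psi_\ell+3\cdot2^\ell\,\Gamma/(p\alpha).$$

By induction, $\Psi_\ell\le\frac32\ell2^\ell\Gamma/(p\alpha)$. Dividing by $3\alpha2^\ell$ shows that every cohort of positive level has $p|C|\le L\Gamma/(2\alpha^2)\le H/2$. By item 3 it has at most $H$ active members. ■

**Proof of Theorem 3** Put

$$A=\lceil U\log_2(NT)+\log_2(9/\delta)\rceil,\qquad n=T\,\lceil4n_0(U+NT+A)/\epsilon\rceil .$$

Let $\lambda$ be the least positive integer with $8kDLn\,e^{-\lambda}\le\delta/2$. The quantities $D,L,n$ are bounded by polynomials in $\lambda$ and the inputs, so $\lambda$ is logarithmic in the inputs. The bounds on time and memory now follow from (1) and (2).

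There are at most $n$ runs in the first $n$ steps. By Lemma 5 they are all typical, except with probability $7kDLn\,e^{-\lambda}$. If the adversary uses the mixed action $\nu_t$ at a visit to cell $(s,h)$, then

$$g_t(a)=\frac1T\sum_b\nu_t(b)\Big[R(s,a,b)+\sum_{s'}P(s'\mid s,a,b)V_{h+1}(s')\Big].\tag{3}$$

*Few runs abort.* Let $\sigma$ be any sequence of $U$ cells. Lower these cells one after another by $\Delta$, truncating at 0. Together with the initial table, this produces $U+1$ tables. Let $\mathcal G_{s,h}(\sigma)$ be the set of vectors (3) obtained from one of these tables and a pure action $b$. It has at most $\bar m$ members.

Let $X_\sigma$ count the cohorts, over all cells $(s,h)$ and all runs, that are not represented for $\mathcal G_{s,h}(\sigma)$. At most $2Dn$ cohorts are formed. For fixed $\sigma$, applying Lemma 7 to them in order of formation gives

$$E\,2^{X_\sigma}\le(1+e^{-\lambda})^{2Dn}\le e .$$

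There are $(NT)^U$ sequences. By Markov's inequality, $X_\sigma\le A$ for all of them, except with probability $(NT)^Ue\,2^{-A}\le\delta/3$.

Now take for $\sigma$ the actual sequence of lowered cells, padded to length $U$. Every vector $g_t$ met in cell $(s,h)$ lies in the convex hull of $\mathcal G_{s,h}(\sigma)$. By Lemma 9, each aborted run contributes to $X_\sigma$. Hence at most $A$ runs abort.

*The table stays optimistic.* We claim that $V_h(s)\ge v^Y_h(s)$ always. This holds initially. Suppose that it holds up to the completion of a run in cell $(s,h)$, and let $x$ attain the maximum defining $v^Y_h(s)$. By (3), $T\sum_ax(a)g_t(a)\ge v^Y_h(s)$ in every round of that run. Averaging Lemma 8 with weights $x$ gives $T\bar y\ge v^Y_h(s)-\Delta$. If $V_h(s)$ is lowered, its new value is at least $T\bar y+\Delta\ge v^Y_h(s)$.

*The reward is close to the table.* Let $h_t$ be the position of step $t$ in its phase, and use at each step the table in force at that step. Between two consecutive steps of a phase, only the value of the cell just left can change. Telescoping within phases and using optimism, we get

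$$n\,Opt^Y_T-\sum_tr_t\le\sum_t\big(V_{h_t}(s_t)-Ty_t\big)+\sum_t\big(Ty_t-r_t-V_{h_t+1}(s_{t+1})\big).$$

The last sum is a martingale whose increments lie in intervals of length $T$. By the Azuma–Hoeffding inequality it is at most $\epsilon n/4$, except with probability $\exp(-\epsilon^2n/(8T^2))\le e^{-\lambda}$.

Split the first sum by runs. A completed run that does not lower its value contributes at most $2\Delta\le\epsilon/2$ per round. Every other run contributes at most $Tn_0$. Among those, at most $U$ lower a value, at most $A$ abort, and at most $NT$ are unfinished. By the choice of $n$ they contribute at most $\epsilon n/4$ together.

The total is at most $\epsilon n$, and the failure probabilities sum to less than $\delta$. ■

By restarting every $n$ steps, the agent keeps the same memory bound forever. Its expected average reward is then at least $Opt^Y_T-2\epsilon-\delta$ at every time beyond $n/\epsilon$.

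### 4.1 Repeated Games

In a repeated game a single run suffices, and it competes with the best reply to the adversary's actual play.

**Theorem 10** *Let $0<\epsilon,\delta<1$ and $1\le\mu\le k$. There are an agent with $\tilde O(\mu+1/\epsilon^2)$ bits and a number $n_0=\tilde O(k^2/(\mu\epsilon^6))$ such that, in every $k\times m$ repeated game and against every adversary, with probability at least $1-\delta$,*

$$\max_a\sum_{t\le n_0}R(a,b_t)-\sum_{t\le n_0}r_t\le\epsilon n_0 .$$

**Proof** Use one run with $\alpha=1/\lceil20/\epsilon\rceil$ and $\bar m=m$, and let $y_t$ be a bit with mean $r_t$. Choose the least $\lambda$ with $10kDLe^{-\lambda}\le\delta$. Since moves are simultaneous, we may enter $b_t$ in the record before the agent draws $a_t$. Then $g_t=R(\cdot,b_t)$.

Let $\mathcal G$ be the set of columns. By Lemmas 5 and 7, the run is typical and all its cohorts are represented, except with probability $(7kDL+2D)e^{-\lambda}$. In that case it is completed by Lemma 9, and Lemma 8 applies. Finally, $\sum_t(y_t-r_t)\le\alpha n_0$ except with probability $e^{-2\alpha^2n_0}\le e^{-\lambda}$. The regret is then at most $15\alpha n_0$. ■

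Take $\mu=1$ and $\delta=\epsilon$, and start a new run every $n_0$ steps, playing arbitrarily after an abort. This is a finite automaton whose average regret has upper limit at most $2\epsilon$ almost surely, in every $k\times m$ game. Letting $\epsilon$ decrease slowly gives exact Hannan consistency.

The theorem makes no use of the adversary's payoffs. If both players of a general-sum game follow it, their empirical play is an $\epsilon$-coarse correlated equilibrium with probability at least $1-2\delta$.

## 5. Lower Bounds

Both lower bounds hold in the setting of R-MAX: rewards are deterministic, the adversary's actions are observed, and the game is irreducible.

### 5.1 Memory

The first bound matches the $\tilde O(N/\epsilon^2)$ bits of Theorem 3 at $T=1$. The device of guessing the memory at the start of a window comes from Peng and Rubinstein (2023).

**Theorem 11** *Let $d\ge64$ be a power of 4, let $\epsilon=1/\sqrt d$, and let $k\ge4d^6$. Suppose that $M\le N\epsilon^{-2}(\log_2k)/64$. For every $M$-bit agent there are an SG with $m=k$, all of whose stage games have the same value $v$, and an adversary, such that the lower limit of the expected average reward is at most $v-\epsilon$.*

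**Proof** Let $F$ be the $d\times d$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Then $FF^\top=dI$, and all column sums are $\sqrt d$.

The states are visited cyclically, regardless of the actions. In each state, independently, choose a uniformly random list of $d$ distinct *special* actions. The adversary has $2d$ actions $(j,\pm)$, duplicated to make $k$. The $i$-th special action pays $(1\pm F_{ij})/2$, and all other actions pay 0. Uniform play on the special actions shows that $v\ge\frac12-\frac1{2\sqrt d}$.

Divide time into windows of $w=d^2$ cycles. In each window and state, the adversary starts a fresh copy of exponential weights on its $2d$ actions. On every sequence of agent actions this has regret at most $\sqrt{w\ln(2d)/2}\le w/(2\sqrt d)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Suppose that $d_s$ distinct special actions are played in state $s$ during a window, with count vector $x$. Then

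$$\|F^\top x\|_\infty\ge\|x\|_2\ge\|x\|_1/\sqrt{1+d_s}.$$

So some column holds the agent to at most $\frac w2\big(1-(1+d_s)^{-1/2}\big)$. Put $X=\sum_sd_s$. By Jensen's inequality, the expected average reward in the window is at most

$$\frac12-\frac1{2\sqrt{1+EX/N}}+\frac1{2\sqrt d}.\tag{4}$$

Suppose first that the window starts from a fixed memory state. Play then depends on the lists only through the status of the actions tried in this window. Each newly tried action is special with conditional probability at most $d/(k-w)\le2d/k$. Hence

$$E\,k^{X/2}\le(1+2d/\sqrt k)^{wN}\le e^N .$$

The actual memory state may depend on the lists. Summing over its $2^M$ possible values gives $E\,k^{X/2}\le2^Me^N$. By Jensen's inequality, $EX/N\le d/32+1$, so $1+EX/N\le d/16$. Thus (4) is at most $\frac12-\frac3{2\sqrt d}\le v-\epsilon$.

This holds in every window, on average over finitely many games. One of these games therefore satisfies the bound at infinitely many horizons. ■

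### 5.2 Time and Memory

The second bound hides a game of matching pennies among useless actions. The adversary counters whichever of the two useful actions was played last. To notice the pair, the agent must remember something about one of them at the moment it plays the other. There are about $k^2$ pairs per state, and each step can serve only about $M/N$ of them. The proof is related to the hide-and-seek argument of Shamir (2014).

**Theorem 12** *There are constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $n\ge N$, and suppose that*

$$n\,\big(M+N\ln(2kn)\big)\le cN^2k^2 .$$

*For every $M$-bit agent there are an SG with $m=2n$ and an adversary such that the expected average reward over the first $n$ steps is at least $1/24$ below the long-run value. In this SG the initial state and all later states are uniform and independent, regardless of the actions.*

In such a game $Opt_T$ is within $1/T$ of the long-run value, and $m$ is polynomial in $N$ and $k$. Fix $T\ge96$ and $\epsilon,\delta\le1/100$. Theorem 3 gives $M=\tilde O(N\mu)$ and $n=\tilde O(Nk^2/\mu)$, and Theorem 12 shows that this product is optimal up to logarithmic factors for every $\mu$.

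**Proof** *The game.* Independently for each state, let $\theta_s$ be empty with probability $1/2$, and otherwise a uniform ordered pair $(i,j)$ of distinct actions. The adversary's actions are the pairs $(t,\beta)$ with $1\le t\le n$ and $\beta\in\{0,1\}$. Draw independent uniform $o_t\in\{0,1\}$ and $w_t\in\mathbb Z_3$.

Against $(t,\beta)$, an action $a$ outside $\theta_s$ pays 1 if $a\equiv w_t \pmod 3$, and 0 otherwise. If $\theta_s=(i,j)$, then $i$ pays $\beta\oplus o_t$ and $j$ pays the complement. A stage game has value at least $1/3$ if $\theta_s$ is empty, and at least $1/2$ otherwise. So the expected long-run value is at least $5/12$.

When $\theta_s=(i,j)$, the one of $i,j$ most recently played in $s$ is *guarded*. Initially $j$ is guarded. At step $t$ the adversary plays $(t,\beta)$, choosing $\beta$ so that the guarded action pays 1 with probability $1/3$. If $\theta_{s_t}$ is empty, it chooses $\beta$ uniformly. A play of the unguarded member of $\theta_{s_t}$ is called a *switch*.

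The variables $o_t,w_t$ are used only at step $t$. After we average over them, $\beta$ is a fair coin independent of the past and of $r_t$. The reward $r_t$ is a fresh bit with mean $2/3$ at a switch and $1/3$ otherwise. It therefore suffices to show that the expected number of switches is at most $n/8$. The expected average reward is then at most $5/12-1/24$, and some game in the support proves the theorem.

*A divergence.* For nonnegative vectors $K_0,K_1$, let

$$\mathrm d(K_0,K_1)=\sum_y\frac{(K_0(y)-K_1(y))^2}{K_0(y)+K_1(y)},$$

with $0/0=0$. This is homogeneous of degree one. It does not increase when coordinates are dropped or, by Cauchy–Schwarz, merged. For probability vectors, bounding relative entropy by $\chi^2$ gives

$$\mathrm{KL}\big(\tfrac23K_0+\tfrac13K_1\ \big\|\ \tfrac13K_0+\tfrac23K_1\big)\le\tfrac13\,\mathrm d(K_0,K_1).\tag{5}$$

Now let $r$ be a bit with mean $1/3$, and let $Y$ have law $K_r$. Then $\Pr(r=1\mid y)-\frac13=\frac29\,(K_1(y)-K_0(y))/\Pr(y)$, and $\Pr(y)\le\frac23(K_0(y)+K_1(y))$. Pinsker's inequality gives $I(r;Y)\ge\frac4{27}\mathrm d(K_0,K_1)$, with information measured in nats. Hence

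$$\mathrm d(K_0,K_1)\le7\,I(r;Y).\tag{6}$$

Let $\mathcal F_t$ consist of $\theta$, the history before step $t$, the memory states up to the start of step $t$, and $s_t,a_t$. For a random variable $Y$, let $\mathrm d_t(Y)$ be the divergence $\mathrm d$ between its conditional laws given $(\mathcal F_t,r_t=0)$ and $(\mathcal F_t,r_t=1)$.

Let $Z_u$ consist of the memory before step $u$ and one bit for each state with nonempty $\theta_s$, indicating its guarded action. Let $X_{t,a}=(u,Z_u)$, where $u\le n$ is the first step after $t$ at which action $a$ is played in state $s_t$. If there is no such step, let $X_{t,a}=\dagger$.

*One pair.* Fix a state $s$, the values of $\theta$ at the other states, and a pair $(i,j)$. Let $P_0$ and $P_1$ be the laws of play when $\theta_s$ is empty and when it is $(i,j)$. Let $\tau_1$ be the first play of $i$ in $s$, let $\tau_2$ be the next play of $j$ in $s$, and continue alternately. Under $P_1$ these are exactly the switches in $s$. Put $\Xi_l=(\tau_l,Z_{\tau_l})$, omitting the bit of state $s$, or $\Xi_l=\dagger$ if $\tau_l$ does not exist.

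Under both laws $(\Xi_l)$ is a Markov chain, with the same initial distribution. Given $\Xi_l$ and $r_{\tau_l}$, the law of $\Xi_{l+1}$ is also the same under both. This is because all rewards in $s$ strictly between $\tau_l$ and $\tau_{l+1}$ have mean $1/3$. The only difference is that $r_{\tau_l}$ has mean $1/3$ under $P_0$ and $2/3$ under $P_1$.

Let $\kappa$ be the relative entropy of the law of the chain under $P_0$ with respect to its law under $P_1$. By the chain rule and (5),

$$\kappa\le\tfrac13E_0\sum_{t:\,s_t=s}\big[\mathbf 1\{a_t=i\}\,\mathrm d_t(X_{t,j})+\mathbf 1\{a_t=j\}\,\mathrm d_t(X_{t,i})\big].$$

Let $\bar\kappa$ be the average of $\kappa$ over $s$, the pair, and the other values of $\theta$. The law $P_0$ does not depend on the pair, and $\theta_s$ is empty with probability $1/2$. Therefore

$$Nk(k-1)\,\bar\kappa\le\tfrac43\,E\sum_{t:\ \theta_{s_t}\text{ empty}}\ \sum_a\mathrm d_t(X_{t,a}).\tag{7}$$

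*All pairs together.* Imagine that before $s_u$ is drawn, the agent draws for every state $s$ the action it would play there. Let $J^s_u$ consist of this action and the last step before $u$ at which it was played in $s$. Let $\Lambda_{s,a}$ be the last step up to $n$ at which $a$ is played in $s$. In both definitions the step is 0 if there is none.

For $u>t$, the event $X_{t,a}=(u,z)$ is the intersection of $\{s_u=s_t\}$ with an event determined by $(Z_u,J_u^{s_t})$. The first event is independent of the second and has probability $1/N$. The second events are disjoint for distinct $(a,z)$. Moreover, $X_{t,a}=\dagger$ exactly when $\Lambda_{s_t,a}\le t$. Consequently,

$$\sum_a\mathrm d_t(X_{t,a})\le\frac1N\sum_{u>t}\mathrm d_t(Z_u,J^{s_t}_u)+\sum_a\mathrm d_t(\Lambda_{s_t,a}).$$

When $\theta_{s_t}$ is empty, (6) applies. Using the chain rule for information and adding nonnegative terms, we bound the expectation in (7) by

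$$7\sum_t\Big[\frac1N\sum_u\Big(I(r_t;Z_u\mid\mathcal F_t)+\sum_sI(r_t;J^s_u\mid Z_u,\mathcal F_t)\Big)+\sum_{s,a}I(r_t;\Lambda_{s,a}\mid\mathcal F_t)\Big].$$

Since $\mathcal F_{t+1}$ includes $\mathcal F_t$ and $r_t$, conditional entropies telescope. Thus $\sum_tI(r_t;Y\mid Y',\mathcal F_t)$ is at most the entropy of $Y$, for any $Y$ and $Y'$.

The entropy of $Z_u$ is at most $(M+N)\ln2$, and that of $J^s_u$ is at most $\ln(kn)$. The entropy of $\Lambda_{s,a}$ is at most $\ln2+\Pr(\Lambda_{s,a}>0)\ln n$, and these probabilities sum to at most $n$. Hence

$$Nk(k-1)\,\bar\kappa\le10\,\big[\,nM/N+2n\ln(2kn)+Nk\,\big].$$

By the hypothesis, $\bar\kappa\le40c+20/k$.

*Counting switches.* Return to a fixed state and pair, and let $S$ be the number of times $\tau_l$. It is a function of the chain, and it is at most the number of visits to $s$. Since $n\ge N$, its second moment is at most $2(n/N)^2$ under either law. By Cauchy–Schwarz and the inequality $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$,

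$$E_1S\le E_0S+\sqrt{2(E_0S^2+E_1S^2)\,\kappa}\le E_0S+\sqrt{8\kappa}\;n/N .$$

Also, $S$ is at most the number of plays of $i$ or $j$ in $s$. So the average of $E_0S$ over pairs is at most $2n/(kN)$. Each $\theta_s$ is nonempty with probability $1/2$. By concavity, the expected number of switches is at most $\frac n2\big(2/k+\sqrt{8\bar\kappa}\big)$. This is at most $n/8$ for small $c$ and large $k_0$. ■

## 6. Conclusion

We have shown that the guarantee of R-MAX can be obtained in polynomial time without a model, and without even a counter for each action. For fixed mixing time and large action sets, the memory needed to learn a stochastic game is $\tilde\Theta(N/\epsilon^2)$. The adversary cannot prevent an agent with so little memory from learning, but it can slow the agent down. For fixed accuracy, the optimal product of time and memory is $\tilde\Theta(N^2k^2)$.

Two other lines of work concern memory in related settings. Xu and Zhao (2021) and Braverman et al. (2026) give bandit algorithms with sublinear and polylogarithmic memory, respectively. They assume that payoffs are fixed in advance, so their guarantees do not cover an opponent who reacts. Hansen et al. (2025) study the memory needed to attain the long-run value of the initial state in a *known* stochastic game, where the difficulty is irreversibility rather than learning.

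Our results have limits. The exponents of $T$ and $1/\epsilon$ in the running time are large, and we do not claim that they are optimal. Theorem 12 gives the adversary polynomially more actions than the agent, and we do not know whether the same tradeoff holds in square games with observed actions. In stochastic games we compete with $Opt_T^Y$, which is weaker than competing with the best policy in hindsight. Finally, RESERVE depends on keeping its inactive candidates secret. It remains open whether polynomial time and polylogarithmic memory are compatible when the adversary can read the agent's memory.
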